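\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, tikz, natbib, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\fat}{fat}
\begin{document}

\title[Persistence Diagrams in a Bounded Window]{Embeddings of Metric Spaces into Persistence Diagrams in a Bounded Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bubenik and Wagner proved that the bottleneck distance is universal for bounded separable metric spaces. Their construction uses arbitrarily late birth times. We ask how much universality survives when births and deaths are confined to $[0,L]$, with no bound on the number of points. For $L=1$, we show that recording all distances among $N$ diagrams to accuracy $\eps$ takes $\Theta(N\eps^{-2}\log N)$ bits, for all small $\eps\geq\sqrt{\log N/N}$. This is the rate familiar from the unit ball of a Hilbert space. The least $L$ that accommodates every $N$-point metric space with distances $1$ and $2$ is $\Theta(\sqrt{N/\log N})$, and the distance functions have fat-shattering dimension $\Theta(\eps^{-2}\log(1/\eps))$. As a corollary, bottleneck clustering costs converge uniformly at the rate $N^{-1/2}$, up to logarithms, for every distribution of diagrams in a window.
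\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many learning algorithms, such as nearest neighbors and $k$-medians, see their input only through distances. What can be guaranteed about them depends on which patterns of distances can occur. Recording a general metric of diameter one on $N$ points to a small fixed accuracy takes on the order of $N^2$ bits. For points in the unit ball of a Hilbert space, the order is only $N\log N$. Economy of this kind underlies dimension reduction and dimension-free generalization bounds, and it is one reason to want a feature map into a Hilbert space.

Persistence diagrams with the bottleneck distance appear to lie at the opposite extreme. \citet[Theorem 19]{BW} found an isometric copy of every bounded separable metric space among them, and deduced that no coarse embedding into a Hilbert space exists. Their construction stores the distance to the $k$th point of a dense sequence in a bar whose birth time grows linearly with $k$. In most applications, however, the filtration values lie in an interval $[0,L]$ that is known in advance, as they do for grayscale images or for point clouds of bounded diameter. We then say that the diagrams lie in a \emph{window} of size $L$, and we ask how universal a window is. No bound is placed on the number of points, so compactness gives no answer. Indeed, the diagrams consisting of $1,2,3,\dots$ copies of a single point form an infinite equilateral set. A window also contains a rescaled copy of every finite metric space, so it has generalized roundness zero and has no bi-Lipschitz embedding into a Hilbert space. It is conceivable that large multiplicities can do everything that late birth times do. For the $p$-Wasserstein distances with $p<\infty$, they can (Remark~\ref{rem:finitep}).

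Our main results determine, up to absolute constants, what multiplicities can do for the bottleneck distance. The $\eps$-entropy of the set of distance matrices of $N$ diagrams in the unit window has order $N\eps^{-2}\log N$ (Theorem~\ref{thm:entropy}). By this measure a window is no more complicated than a Hilbert ball. The smallest window containing an isometric copy of every $N$-point space with distances $1$ and $2$ has size of order $\sqrt{N/\log N}$ (Theorem~\ref{thm:window}). The bottleneck distance functions on the unit window have fat-shattering dimension of order $\eps^{-2}\log(1/\eps)$ (Theorem~\ref{thm:fat}). Informally, each $\eps\times\eps$ square of the birth-death plane holds an arbitrary integer, but the bottleneck distance can read only logarithmically many bits from it, and it can be made to read that many. We deduce a distribution-free, nearly parametric rate for Fr\'echet functions and clustering costs (Corollary~\ref{cor:rate}); without a window there is no such rate. Finally, we show that a Hilbert ball cannot be placed in any window by a uniform homeomorphism (Corollary~\ref{cor:hilbert}). Two logarithmic gaps remain. The window needed for \emph{all} $N$-point metric spaces is determined only up to a factor $\sqrt{\log N}$, and the statistical rate only up to a factor $\log N$.

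\subsection{Related work}

The closest result is the embedding theorem of \citet{BW}, which places an $N$-point space of diameter one in a window of size $O(N)$. The failure of coarse embeddability was also proved by \citet{MV}. \citet{CB} studied the distortion of feature maps under bounds on the location and number of points. Positive embedding results, such as those of \citet{MV} and \citet{BGP}, bound the number of points. The inference framework of \citet{BMMV} bounds both the number of points and the window, which makes the space compact. \citet{HBL} estimate the Rademacher complexity of classifiers that treat diagrams as measures. We are not aware of earlier lower bounds on window size, or of cardinality-free bounds on the complexity of bottleneck distance functions.

The Hilbert space benchmark is due to \citet[Theorem 1.1]{AK}. They show that the squared distances among $N$ points of the unit ball take $\Theta(N\eps^{-2}\log N)$ bits to record when $N^{-0.49}\leq\eps\leq0.1$. Proving nonembeddability by counting sign patterns is a method of \citet{Mat}, based on the theorem of \citet{War}. Applied to the exponentially many inequalities that describe the bottleneck distance, it would give $\eps^{-4}$ in place of $\eps^{-2}$. We instead use the principle from tropical geometry that linear regions are indexed by lattice points of a Newton polytope; see \citet{ZNL} for this viewpoint in learning theory, and \citet{Juk} for VC dimension bounds for tropical polynomials. Our lower bound gains its logarithm by storing an ordering in the multiplicities. A similar idea underlies the neural networks of superlinear VC dimension of \citet{Maa}.

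\section{Background}
\label{sec:background}

Logarithms are natural unless a base is shown. The letters $c$, $C$ and $\eps_0$ denote positive absolute constants whose values may change between occurrences, and $f\asymp g$ means $cg\leq f\leq Cg$. We write $t_+=\max(t,0)$.

\subsection{Persistence diagrams in a window}

Give $\R^2_<=\{z\in\R^2 \mid z_1<z_2\}$ the $\ell^\infty$ metric. The \emph{height} of $z$ is its distance $h(z)=(z_2-z_1)/2$ to the diagonal.

\begin{definition}[\citealt{CEH, BW}]
A \emph{persistence diagram} is a countable multiset in $\R^2_<$. A \emph{partial matching} of two diagrams is a bijection between a submultiset of each. Its \emph{cost} is the supremum of the distances between matched points and the heights of unmatched points. The \emph{bottleneck distance} $w(D,E)$ is the infimum of these costs. Diagrams at distance zero are identified.
\end{definition}

\begin{definition}
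The \emph{window} of size $L$ is $T_L=\{z \mid 0\leq z_1<z_2\leq L\}$. We write $\Dgm^L$ for the space of diagrams supported in $T_L$, with the metric $w$.
\end{definition}

The empty matching shows that $\Dgm^L$ has diameter at most $L/2$. Dilating the plane by $t$ maps $\Dgm^L$ onto $\Dgm^{tL}$ and multiplies distances by $t$.

\begin{remark}\label{rem:finitep}
Let $1\leq p<\infty$. Repeating every point $m$ times multiplies the $p$-Wasserstein distance between finite diagrams by $m^{1/p}$, because a transportation problem with integer data has an integer optimum. Dilating by $m^{-1/p}$ restores the distance. After a translation along the diagonal, this moves any finite set of finite diagrams isometrically into any window. Our question is therefore specific to the bottleneck distance.
\end{remark}

For an integer $n\geq1$, the \emph{$n$-grid} is $T_1\cap(\frac1n\Z)^2$. It has $n(n+1)/2\leq n^2$ points. Given $D\in\Dgm^1$, round every coordinate to the nearest multiple of $1/n$, breaking ties upward, and discard the points that land on the diagonal. The resulting diagram $\bar D$ is supported on the $n$-grid, and
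\begin{equation}\label{eq:round}
w(D,\bar D)\leq \frac1{2n}.
\end{equation}
In particular, $\Dgm^1$ is separable.

\subsection{Hall's condition}

Let $G\subset\R^2_<$ be finite. A diagram supported on $G$ is a function $D:G\to\{0,1,\dots,\infty\}$, and we put $D(A)=\sum_{z\in A}D(z)$. For $r\geq0$ and $A\subseteq G$, let
\[
G_r=\{z\in G \mid h(z)>r\},\qquad A^r=\{z\in G \mid \|z-z'\|_\infty\leq r\text{ for some }z'\in A\}.
\]
Write $D\preceq_rE$ if $D(A)\leq E(A^r)$ for every $A\subseteq G_r$. The following use of Hall's marriage theorem is standard; see for example \citet{Bje}. We give the proof because we allow infinite multiplicities.

\begin{lemma}\label{lem:hall}
For diagrams supported on $G$, we have $w(D,E)\leq r$ iff $D\preceq_rE$ and $E\preceq_rD$.
\end{lemma}

\begin{proof}
Only finitely many costs are possible, so the infimum defining $w$ is attained. A matching of cost at most $r$ injects the points of $D$ in $A\subseteq G_r$ into the points of $E$ in $A^r$. This proves necessity.

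Suppose $D\preceq_rE$. We construct an injection $f$ from the points of $D$ in $G_r$ to the points of $E$ that moves each point by at most $r$. Points within $r$ of a location of infinite $E$-multiplicity can be sent injectively to such locations. Every other $z\in G_r$ has $D(z)\leq E(\{z\}^r)<\infty$, and the finite marriage theorem sends these points injectively to locations of finite $E$-multiplicity. Similarly, $E\preceq_rD$ gives an injection $g$ in the other direction.

The arrows of $f$ and $g$ partition the points of $D\sqcup E$ into directed even cycles and directed paths, which may be trivial or infinite. Choose alternate arrows in each, starting at the initial vertex if there is one. Only the terminal vertex of a path can remain unmatched, and such a vertex has height at most $r$.
\end{proof}

\subsection{Entropy and shattering}

We use two measures of the size of a window. The first counts distance matrices.

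\begin{definition}
An \emph{$\eps$-net} for a set of vectors or matrices is a set containing an entrywise $\eps$-approximation to each of them. Let $H(N,\eps)$ be the logarithm of the least size of an $\eps$-net for
\[
\big\{\,(w(D_i,D_j))_{i,j=1}^N \ \big|\ D_1,\dots,D_N\in\Dgm^1\big\}.
\]
\end{definition}

The second measures how many distances from a single diagram can be prescribed independently. It is the fat-shattering dimension \citep{KS} of the functions $w(D,\cdot)$.

\begin{definition}
Diagrams $E_1,\dots,E_m\in\Dgm^1$ are \emph{$\eps$-shattered} if there are numbers $r_1,\dots,r_m$ such that, for every $S\subseteq\{1,\dots,m\}$, some $D_S\in\Dgm^1$ satisfies
\[
w(D_S,E_j)\geq r_j+\eps\quad(j\in S),\qquad w(D_S,E_j)\leq r_j-\eps\quad(j\notin S).
\]
Let $\fat(\eps)$ be the supremum of such $m$.
\end{definition}

Nets control sampling error through symmetrization and Dudley's entropy integral. We write $Pf=\int f\,dP$, and $P_N$ for the empirical measure of $N$ independent samples from $P$.

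\begin{theorem}[{see \citealt[Section 4.2 and Theorem 5.22]{Wai}}]\label{thm:dudley}
Let $\mathcal F$ be a countable class of measurable functions with values in $[-1,1]$. Suppose that its restriction to any $N$ points has an $\eps$-net of size at most $\mathcal N(\eps)$. Then, for every probability measure $P$ and every $0<\delta\leq1$,
\[
\mathbb E\sup_{f\in\mathcal F}|P_Nf-Pf|\leq C\delta+\frac{C}{\sqrt N}\left(1+\int_\delta^1\sqrt{\log\mathcal N(\eps)}\,d\eps\right).
\]
\end{theorem}

\section{Counting bottleneck distance matrices}
\label{sec:upper}

This section contains the estimate behind our upper bounds on entropy and shattering. By Lemma~\ref{lem:hall}, a bound on a bottleneck distance confines the multiplicities to a polyhedron. The polyhedron may have exponentially many defining inequalities, but their coefficients are small integers. The next lemma depends only on the latter fact.

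\begin{lemma}\label{lem:count}
Let $P_1,\dots,P_m\subseteq\R^K$, where each $P_j$ is the solution set of a finite system of inequalities $\langle u,x\rangle\leq\beta$ with $u\in\{-1,0,1\}^K$ and $\beta\in\R$. Suppose that each coordinate occurs in at most $t$ of the $m$ systems. Then the set $\{j \mid x\in P_j\}$ takes at most $(2t+1)^K$ values as $x$ ranges over $\R^K$.
\end{lemma}

\begin{proof}
Add the trivial inequality $(u,\beta)=(0,0)$ to every system. Given $x$, choose an inequality $(u_j,\beta_j)$ of the $j$th system that maximizes $\langle u,x\rangle-\beta$. The maximum is zero iff $x\in P_j$, and in that case we choose the trivial inequality. Put
\[
\sigma(x)=u_1+\dots+u_m\in\{-t,\dots,t\}^K.
\]
It suffices to show that $\sigma(x)$ determines $\{j \mid x\in P_j\}$.

Suppose $\sigma(x)=\sigma(x')$, and let $(u_j',\beta_j')$ be the choices made for $x'$. The numbers
\begin{align*}
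\alpha_j&=(\langle u_j,x\rangle-\beta_j)-(\langle u'_j,x\rangle-\beta'_j),\\
\alpha'_j&=(\langle u'_j,x'\rangle-\beta'_j)-(\langle u_j,x'\rangle-\beta_j)
\end{align*}
are nonnegative by maximality, and $\sum_j(\alpha_j+\alpha_j')=\langle\sigma(x)-\sigma(x'),x-x'\rangle=0$. Hence they all vanish. If $x'\in P_j$, then $(u_j',\beta_j')=(0,0)$, so $\langle u_j,x\rangle-\beta_j=\alpha_j=0$ and $x\in P_j$. The converse holds by symmetry.
\end{proof}

\begin{proposition}\label{prop:net}
Let $n,N\geq1$.
\begin{enumerate}
\item $H(N,1/n)\leq Nn^2\log(10Nn)$.
\item For fixed $E_1,\dots,E_N\in\Dgm^1$, the vectors $(w(D,E_j))_{j=1}^N$ with $D\in\Dgm^1$ have a $(1/n)$-net of size at most $(10Nn)^{n^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:round}, rounding changes each distance by at most $1/n$. So it suffices to count the matrices and vectors that arise from diagrams on the $n$-grid. The distance between two such diagrams is a multiple of $1/(2n)$ and is at most $1/2$. By Lemma~\ref{lem:hall}, it is determined by the relations $\preceq_r$, in both directions, for the $n$ values $r=0,\frac1{2n},\dots,\frac{n-1}{2n}$.

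For (1), the diagrams $D_1,\dots,D_N$ have at most $Nn^2$ multiplicities in total. Fix which of them are infinite, in one of at most $2^{Nn^2}$ ways, and regard the others as the coordinates of a point of $\R^K$ with $K\leq Nn^2$. Consider an inequality $D_i(A)\leq D_j(A^r)$ with $i\neq j$. If its right side is infinite, discard it. If only its left side is infinite, replace it by $0\leq-1$. Otherwise it is a linear inequality with coefficients in $\{-1,0,1\}$. Thus each relation $D_i\preceq_rD_j$ is a system of the kind in Lemma~\ref{lem:count}. A multiplicity of $D_i$ occurs only in the systems involving $D_i$, and there are at most $2Nn$ of these. The number of matrices is therefore at most
\[
\big(2(4Nn+1)\big)^{Nn^2}\leq(10Nn)^{Nn^2}.
\]
For (2), the multiplicities of the rounded $E_j$ are constants. The same argument applies with at most $n^2$ coordinates and $2Nn$ systems.
\end{proof}

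\section{Encoding graphs by multiplicities}
\label{sec:lower}

We now construct diagrams that attain these bounds. The first step is geometric. We arrange points of large multiplicity along two interlocking combs, so that Hall's condition reduces to one inequality in each direction. The arrangement is shown in Figure~\ref{fig:combs}.

\begin{definition}
A \emph{code} of length $k$ on a finite set $V$ consists of nonnegative integers $\lambda_a(x)$ and $\theta_a(x)$, where $x\in V$ and $a$ ranges over a set of size $k$. We write $x\to y$ if
\begin{equation}\label{eq:code}
\sum_a\big(\lambda_a(x)-\theta_a(y)\big)_+\leq\sum_a\lambda_a(y),
\end{equation}
and we call $x$ and $y$ \emph{compatible} if $x\to y$ and $y\to x$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.4]
\draw[line width=2.5pt, blue] (0,12) -- (0,0) -- (4,0);
\draw[line width=2.5pt, blue] (0,6) -- (4,6);
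\draw[line width=2.5pt, red] (6,0) -- (6,12);
\draw[line width=2.5pt, red] (2,3) -- (6,3);
\draw[line width=2.5pt, red] (2,9) -- (6,9);
\foreach \x in {2,4} {
  \foreach \y in {1,7} {\fill (\x,\y) circle (0.22);}
  \foreach \y in {2,8} {\draw (\x,\y) circle (0.22);}
}
\draw (0,11) node[left] {$B$};
\draw (6,11) node[right] {$R$};
\end{tikzpicture}
\caption{The support of the diagrams in Lemma~\ref{lem:combs} when $t=2$. The filled points are the $\xi_a$ and the hollow points are the $\eta_a$.}
\label{fig:combs}
\end{figure}

\begin{lemma}\label{lem:combs}
Let $t\geq1$ be an integer and let $Q$ be a translate of $[0,6t]^2$ all of whose points have height at least $2$. For every code of length at most $t^2$ on $V$, there are finite diagrams $F_x$, $x\in V$, supported in $Q$, such that $w(F_x,F_y)\leq1$ if $x$ and $y$ are compatible and $w(F_x,F_y)=2$ otherwise. In particular, such diagrams exist in $\Dgm^{16t}$.
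\end{lemma}

\begin{proof}
Use coordinates in which $Q=[0,6t]^2$. Let $B$ and $R$ be the sets of integer points in
\[
\big(\{0\}\times[0,6t]\big)\cup\bigcup_{i=0}^{t-1}\big([0,2t]\times\{6i\}\big)
\quad\text{and}\quad
\big(\{2t+2\}\times[0,6t]\big)\cup\bigcup_{i=0}^{t-1}\big([2,2t+2]\times\{6i+3\}\big),
\]
respectively. Assign to each index $a$ its own pair $(i,j)$ with $0\leq i<t$ and $1\leq j\leq t$, and put $\xi_a=(2j,6i+1)$ and $\eta_a=(2j,6i+2)$. Let $G$ consist of $B$, $R$ and these points. Call two points of $G$ neighbors if they are at distance $1$. Each of $B$ and $R$ is connected under this relation, and the distance between $B$ and $R$ is exactly $2$. The neighbors of $\xi_a$ are $\eta_a$ and a nonempty subset of $B$. The neighbors of $\eta_a$ are $\xi_a$ and a nonempty subset of $R$.

Choose an integer $M\geq\max_x\sum_a(\lambda_a(x)+\theta_a(x))$. The diagram $F_x$ has $M$ points at every location in $B\cup R$, together with $M$ additional points. Of the additional points, $\lambda_a(x)$ lie at $\xi_a$ and $\theta_a(x)$ lie at $\eta_a$ for each $a$, and the rest lie at one fixed location in $R$. All the $F_x$ have the same cardinality.

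Let $r\in\{1,2\}$ and suppose that $A\subseteq G$ satisfies $F_x(A)>F_y(A^r)$. Then $A\neq\emptyset$ and $A^r\neq G$. Moreover,
\begin{equation}\label{eq:closed}
A^r\cap(B\cup R)\subseteq A,
\end{equation}
since otherwise $F_y(A^r)\geq M|A\cap(B\cup R)|+M\geq F_x(A)$. By \eqref{eq:closed} and connectedness, each of $B$ and $R$ is either contained in $A$ or disjoint from it. At least one is contained in $A$ because $A\neq\emptyset$, and at most one is because $A^r\neq G$. For $r=2$ this contradicts \eqref{eq:closed}, as $B$ and $R$ are at distance $2$. So $w(F_x,F_y)\leq2$ for all $x$ and $y$, by Lemma~\ref{lem:hall}.

For $r=1$, two families of sets $A$ remain. If $A$ contains $B$ and misses $R$, then by \eqref{eq:closed} it has the form $B\cup\{\xi_a \mid a\in J\}$. Then $A^1$ consists of $B$, all the $\xi_a$, and the $\eta_a$ with $a\in J$, so
\[
F_x(A)-F_y(A^1)=\sum_{a\in J}\big(\lambda_a(x)-\theta_a(y)\big)-\sum_a\lambda_a(y).
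\]
This is nonpositive for all $J$ iff $x\to y$. If $A$ contains $R$ and misses $B$, write $A=R\cup\{\eta_a \mid a\notin J\}$. Then $G\setminus A^1=B\cup\{\xi_a \mid a\in J\}$, and passing to complements gives
\[
F_x(A)-F_y(A^1)=F_y(G\setminus A^1)-F_x(G\setminus A)=\sum_{a\in J}\big(\lambda_a(y)-\theta_a(x)\big)-\sum_a\lambda_a(x).
\]
This is nonpositive for all $J$ iff $y\to x$. Since $G_1=G$, Lemma~\ref{lem:hall} shows that $w(F_x,F_y)\leq1$ iff $x$ and $y$ are compatible. No partial matching has cost strictly between $1$ and $2$, so the distance is $2$ otherwise.

For the last assertion, take $Q=[0,6t]\times[6t+4,12t+4]$.
\end{proof}

The second step is to describe a graph on about $k\log k$ vertices by a code of length $k$. We will split each row of the adjacency matrix into words of logarithmic length. The following lemma lets us represent an arbitrary sequence of words by a sequence of \emph{distinct} indices.

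\begin{lemma}\label{lem:parabola}
Let $q$ be prime and $s=q(q-1)/2$. There are functions $\ell_1,\dots,\ell_s:\F_q^2\to\F_q$ such that, for any $\zeta_1,\dots,\zeta_s\in\F_q$, there are distinct $a_1,\dots,a_s\in\F_q^2$ with $\ell_\tau(a_\tau)=\zeta_\tau$ for every $\tau$.
\end{lemma}

\begin{proof}
Choose distinct pairs $(\alpha_\tau,\beta_\tau)\in\F_q^2$ and put $\ell_\tau(u,v)=v-\alpha_\tau u-\beta_\tau u^2$. Each curve $\ell_\tau^{-1}(\zeta_\tau)$ has $q$ points, and any two of these curves share at most two points. Take any $i$ of the curves, with $1\leq i\leq s$, and let $\nu(a)$ be the number of them through $a$. Then
\[
\sum_a\nu(a)=iq,\qquad\sum_a\nu(a)^2\leq iq+2i(i-1)\leq iq^2.
\]
By the Cauchy--Schwarz inequality, their union has at least $(iq)^2/(iq^2)=i$ points. The marriage theorem provides distinct representatives.
\end{proof}

In what follows, $q$ is a prime and
\begin{equation}\label{eq:sb}
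s=q(q-1)/2,\qquad b=\lfloor\log_2q\rfloor,\qquad\text{so that}\qquad b\leq s\quad\text{and}\quad sb\geq\tfrac18q^2\log q.
\end{equation}

\begin{proposition}\label{prop:code}
Let $\Gamma$ be a finite graph whose vertex set is partitioned into independent sets $V_1,\dots,V_{s+1}$, possibly empty, with $|V_\tau|\leq b$ for $\tau\leq s$. Then there is a code of length at most $4q^2$ under which two vertices are compatible iff they are not adjacent.
\end{proposition}

Note that the size of $V_{s+1}$ is unrestricted.

\begin{proof}
Write $x\sim y$ for adjacency, and let $\tau(x)$ be the index of the part containing $x$. For each $\tau\leq s$, choose a surjection $S_\tau$ from $\F_q$ onto the set of subsets of $V_\tau$. This is possible since $2^b\leq q$. By Lemma~\ref{lem:parabola}, for every vertex $x$ there are distinct $a_1(x),\dots,a_s(x)\in\F_q^2$ such that $S_\tau(\ell_\tau(a_\tau(x)))$ is the set of neighbors of $x$ in $V_\tau$. Put $\pi_x(a)=\tau$ if $a=a_\tau(x)$, and $\pi_x(a)=0$ if $a$ is not in this list. For $y\in V_\tau$ with $\tau\leq s$, put $e_y(a)=\one[y\in S_\tau(\ell_\tau(a))]$. Then
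\begin{equation}\label{eq:read}
e_y(a_\tau(x))=\one[x\sim y].
\end{equation}
Define $u_\tau=4\sum_{\sigma=1}^s(\sigma-\tau)_+$ for $0\leq\tau\leq s$, and define $\gamma_1,\dots,\gamma_s$ recursively by
\[
\gamma_\tau=u_0-u_\tau+\sum_{\sigma<\tau}\gamma_\sigma.
\]
These are positive integers.

The code has two indices $a^+,a^-$ for each $a\in\F_q^2$, and one index for each $\sigma\in\{1,\dots,s\}$. Its length is $2q^2+s\leq4q^2$. For every vertex $x$, set
\[
\lambda_{a^\pm}(x)=2\pi_x(a),\qquad\lambda_\sigma(x)=\gamma_\sigma\one[\sigma<\tau(x)].
\]
Let $\Lambda$ be an integer exceeding all of these numbers. For $y\in V_{s+1}$, set every $\theta$-coordinate equal to $\Lambda$, so that $x\to y$ for all $x$. For $y\in V_\tau$ with $\tau\leq s$, set
\[
\theta_{a^\pm}(y)=2\tau\pm e_y(a),\qquad\theta_\sigma(y)=\Lambda\one[\sigma\neq\tau].
\]

Fix $y\in V_\tau$ with $\tau\leq s$, and fix any vertex $x$. For an integer $\pi$ and $e\in\{0,1\}$, checking the cases $\pi<\tau$, $\pi=\tau$ and $\pi>\tau$ gives
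\[
(2\pi-2\tau-e)_++(2\pi-2\tau+e)_+=4(\pi-\tau)_++e\one[\pi=\tau].
\]
We sum this over $a\in\F_q^2$, with $\pi=\pi_x(a)$ and $e=e_y(a)$. The function $\pi_x$ takes each of the values $1,\dots,s$ exactly once. By \eqref{eq:read}, the indices $a^\pm$ therefore contribute $u_\tau+\one[x\sim y]$ to the left side of \eqref{eq:code}. The remaining indices contribute $\gamma_\tau\one[\tau<\tau(x)]$. The right side of \eqref{eq:code} is $u_0+\sum_{\sigma<\tau}\gamma_\sigma=u_\tau+\gamma_\tau$. Hence $x\to y$ iff
\[
\one[x\sim y]+\gamma_\tau\one[\tau<\tau(x)]\leq\gamma_\tau.
\]
Since $\gamma_\tau\geq1$, we conclude for all $x$ and $y$ that $x\to y$ fails iff $x\sim y$ and $\tau(y)<\tau(x)$. Adjacent vertices lie in different parts, so the proposition follows.
\end{proof}

\section{The capacity of a window}
\label{sec:main}

We can now prove the main results. The first is the quantitative form of the embedding theorem of Bubenik and Wagner. A \emph{$\{1,2\}$-space} is a metric space whose nonzero distances are $1$ or $2$. Every graph gives such a space, by placing adjacent vertices at distance $2$ and other distinct vertices at distance $1$.

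\begin{theorem}\label{thm:window}
Let $N\geq2$.
\begin{enumerate}
\item If $L\geq C\sqrt{N/\log N}$, then every $N$-point $\{1,2\}$-space embeds isometrically into $\Dgm^L$, using finite diagrams.
\item If $L\leq c\sqrt{N/\log N}$, then some $N$-point $\{1,2\}$-space has no map into $\Dgm^L$ that preserves all distances to within $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Bertrand's postulate, there is a prime $q$ between $8\sqrt{N/\log N}$ and $16\sqrt{N/\log N}$. Then $q\geq N^{1/4}$, so $sb\geq N$ by \eqref{eq:sb}. Label the points of the space by distinct pairs $(i,j)\in\Z/s\Z\times\{0,\dots,b-1\}$. Let $\Gamma'$ be the graph of pairs at distance $2$ with different values of $i$, and let $\Gamma''$ be the graph of the remaining pairs at distance $2$. The level sets of $i$ are independent in $\Gamma'$. Since $b\leq s$, the level sets of $i+j\bmod s$ are independent in $\Gamma''$. All of these sets have at most $b$ elements, so Proposition~\ref{prop:code} applies to both graphs.

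Apply Lemma~\ref{lem:combs} to the two codes with $t=2q$. We obtain diagrams $F'_x$ in $[0,6t]\times[6t+4,12t+4]$ and $F''_x$ in $[0,6t]\times[12t+6,18t+6]$. Let $F'''_x$ consist of copies of the point $(0,2)$, with a different multiplicity for each $x$. Then $w(F'''_x,F'''_y)=1$ for $x\neq y$. Let $D_x\in\Dgm^{24t}$ be the union of $F'_x$, $F''_x$ and $F'''_x$.

The three regions are at distance at least $2$ from one another, so a matching of cost less than $2$ restricts to a matching in each region. Each of the three separate distances is at most $2$. Therefore
\[
w(D_x,D_y)=\max\{w(F'_x,F'_y),\,w(F''_x,F''_y),\,w(F'''_x,F'''_y)\}.
\]
For $x\neq y$, this is $2$ if $xy$ is an edge of $\Gamma'$ or $\Gamma''$, and it is $1$ otherwise.

(2) Suppose that all $2^{N(N-1)/2}$ such metrics on $\{1,\dots,N\}$ admit such a map. Then $L\geq1$, because $\Dgm^L$ has diameter at most $L/2$. Put $n=\lceil8L\rceil\leq9L$. After dilation by $1/L$, each metric is within $3/(8L)$ of a member of the net given by Proposition~\ref{prop:net}(1). Two different dilated metrics differ by $1/L$ in some entry, so they use different members. Hence
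\[
\tfrac12(N-1)\log2\leq n^2\log(10Nn).
\]
Either $n\geq N$ or $\log(10Nn)\leq C\log N$. In both cases $9L\geq n\geq c\sqrt{N/\log N}$.
\end{proof}

\begin{remark}
An arbitrary space $\{x_1,\dots,x_N\}$ of diameter at most $2$ embeds isometrically into $\Dgm^{8t}$, where $t=\lceil\sqrt N\rceil$. One only has to fold the construction of \citet{BW} into a square. Choose distinct points $z_j\in(0,4t)+\{0,4,\dots,4t-4\}^2$ and send $x$ to $\{z_j+(0,d(x,x_j))\}_{j=1}^N$. Matching equal indices costs $d(x,y)$, and any other matching costs at least $2$. By Theorem~\ref{thm:window}(2), this window is optimal up to a factor $O(\sqrt{\log N})$. We do not know whether part (1) extends to all spaces of diameter $2$.
\end{remark}

Next we use the unrestricted part $V_{s+1}$ in Proposition~\ref{prop:code} to compute the fat-shattering dimension.

\begin{theorem}\label{thm:fat}
For $0<\eps\leq\eps_0$, we have $\fat(\eps)\asymp\eps^{-2}\log(1/\eps)$.
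\end{theorem}

\begin{proof}
Suppose $E_1,\dots,E_m$ are $\eps$-shattered, and put $n=\lceil2/\eps\rceil$. Any two of the $2^m$ vectors $(w(D_S,E_j))_j$ differ by at least $2\eps>2/n$ in some entry. Proposition~\ref{prop:net}(2) gives $2^m\leq(10mn)^{n^2}$, and hence $m\leq Cn^2\log n$.

For the lower bound, choose a prime $q$ with $1/(128\eps)\leq q\leq1/(64\eps)$. Let $V_1,\dots,V_s$ be disjoint sets of size $b$, with union $Y$. Let $V_{s+1}$ have one vertex for each subset $S\subseteq Y$, joined to the elements of $S$. Proposition~\ref{prop:code} and Lemma~\ref{lem:combs} give diagrams in $\Dgm^{32q}$ with $w(F_S,F_y)=2$ for $y\in S$ and $w(F_S,F_y)\leq1$ for $y\in Y\setminus S$. After dilation by $2\eps$ they lie in $\Dgm^1$, and the $sb$ diagrams indexed by $Y$ are $\eps$-shattered with every threshold equal to $3\eps$. Now apply \eqref{eq:sb}.
\end{proof}

The entropy of the set of distance matrices follows. At the lower end of the range of $\eps$ below, it has reached the order $N^2$.

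\begin{theorem}\label{thm:entropy}
For $N\geq2$ and $\sqrt{\log N/N}\leq\eps\leq\eps_0$, we have
\[
H(N,\eps)\asymp\frac{N\log N}{\eps^2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:net}(1) with $n=\lceil1/\eps\rceil\leq N$.

For the lower bound, we find at most $N/2$ reference diagrams in $\Dgm^1$ and a family $\mathcal D\subseteq\Dgm^1$ with two properties. First, $\log|\mathcal D|\geq c\eps^{-2}\log N$. Second, any two members of $\mathcal D$ differ by at least $3\eps$ in their distance to some reference diagram. This suffices. Completing the list of reference diagrams to a list of length $N$ by members of $\mathcal D$ gives at least $|\mathcal D|^{N/2}$ distance matrices, no two of which are within $\eps$ of a common matrix.

Suppose first that $\eps<N^{-1/4}$. Then $\log(1/\eps)\geq\frac14\log N$, and by hypothesis $N\geq\eps^{-2}\log N$. By Theorem~\ref{thm:fat}, there is a $2\eps$-shattered set whose size $m$ satisfies $c\eps^{-2}\log N\leq m\leq N/2$. Take it as the set of reference diagrams, and let $\mathcal D$ consist of the $2^m$ diagrams $D_S$.

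Now suppose that $\eps\geq N^{-1/4}$. Put $t=\lfloor1/(48\eps)\rfloor\geq c/\eps$ and $m=\lfloor N/(2t^2)\rfloor\geq\sqrt N$. We define a code of length $t^2$. For each index $a$ and each $0\leq i<m$, take an element $y_{a,i}$ with $\lambda(y_{a,i})=0$, with $\theta_a(y_{a,i})=i$, and with all other $\theta$-coordinates equal to $m$. There are at most $N/2$ of these elements. For each $v\in\{0,\dots,m\}^{t^2}$, take an element $x_v$ with $\lambda(x_v)=v$ and $\theta(x_v)=0$. By \eqref{eq:code}, $x_v$ and $y_{a,i}$ are compatible iff $v_a\leq i$. Apply Lemma~\ref{lem:combs} and dilate by $3\eps$, which places all the diagrams in $\Dgm^1$. The $y_{a,i}$ give the reference diagrams, and the $x_v$ give a family $\mathcal D$ with $\log|\mathcal D|=t^2\log(m+1)\geq c\eps^{-2}\log N$.
\end{proof}

\begin{remark}
All the diagrams we have constructed are finite. By \citet[Lemma 23]{BW}, they arise from filtered finite simplicial complexes with filtration values in the same interval. So Theorems~\ref{thm:window}, \ref{thm:fat} and \ref{thm:entropy} also hold for this smaller class of diagrams.
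\end{remark}

We turn to a statistical consequence. Let $\phi:[0,\frac12]\to\R$ be $1$-Lipschitz. For centers $\mathbf D=(D_1,\dots,D_k)\in(\Dgm^1)^k$, put
\[
f_{\mathbf D}(E)=\phi\big(\min_iw(D_i,E)\big).
\]
For $\phi(t)=t$ and $\phi(t)=t^2$, the number $Pf_{\mathbf D}$ is the $k$-medians and $k$-means cost, respectively. For $k=1$ it is the Fr\'echet function of $P$.

\begin{corollary}\label{cor:rate}
For every Borel probability measure $P$ on $\Dgm^1$ and every $N\geq2$,
\[
\mathbb E\sup_{\mathbf D}|P_Nf_{\mathbf D}-Pf_{\mathbf D}|\leq C\sqrt{\frac{k\log^3N}{N}}.
\]
For $k=1$, $\phi(t)=t$ and each $N\geq2$, there is a $P$ for which the supremum is almost surely at least $c\sqrt{\log N/N}$.
\end{corollary}

\begin{proof}
We may assume $\phi(0)=0$, and by separability we may restrict $\mathbf D$ to a countable dense set. Applying Proposition~\ref{prop:net}(2) to each center gives $\log\mathcal N(\eps)\leq Ck\eps^{-2}\log N$ for $N^{-1/2}\leq\eps\leq1$. The upper bound follows from Theorem~\ref{thm:dudley} with $\delta=N^{-1/2}$.

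By Theorem~\ref{thm:fat}, there are $2N$ diagrams that are $\eps$-shattered for $\eps=c\sqrt{\log N/N}$. Let $P$ be uniform on them, and let $S$ index those that were not sampled. The signed measure $P-P_N$ has mass $1/(2N)$ at each diagram indexed by $S$, and mass at most $-1/(2N)$ at each of the others. The function $g=w(D_S,\cdot)-w(D_{S^c},\cdot)$ is at least $2\eps$ on the former and at most $-2\eps$ on the latter. Hence $Pg-P_Ng\geq2\eps$, and one of $D_S$ and $D_{S^c}$ gives a deviation of at least $\eps$.
\end{proof}

\begin{remark}
The window cannot be replaced by a bound on persistence. By \citet[Theorem 19]{BW}, a single ball about the empty diagram contains every finite $\{1,2\}$-space. On that ball, the second half of the proof gives a deviation of at least $1/2$ for every $N$.
\end{remark}

Theorem~\ref{thm:entropy} says that a window and a Hilbert ball have comparable supplies of distance matrices. We finish by showing that a window nevertheless contains no copy of a Hilbert ball. The obstruction is topological.

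\begin{proposition}\label{prop:sphere}
If $m\geq n(n+1)$ and $f:S^m\to\Dgm^1$ is continuous, then $w(f(x),f(-x))\leq9/n$ for some $x$.
\end{proposition}

\begin{proof}
Let $G$ be the $n$-grid. By compactness and \eqref{eq:round}, there are a finite partition of unity $(\psi_i)$ on $S^m$ and diagrams $D_i$ on $G$ such that $w(D_i,f(x))\leq3/(2n)$ whenever $\psi_i(x)>0$. Let $v_i\in\R^{2|G|}$ list the indicator function of $\{z \mid D_i(z)=\infty\}$, followed by the multiplicities of $D_i$ with $\infty$ replaced by $0$. Since $2|G|\leq m$, the Borsuk--Ulam theorem gives an $x$ with $\sum_i\psi_i(x)v_i=\sum_i\psi_i(-x)v_i$. With the convention $0\cdot\infty=0$, it follows that
\[
\mu:=\sum_i\psi_i(x)D_i=\sum_i\psi_i(-x)D_i
\]
as functions from $G$ to $[0,\infty]$.

Put $r=3/n$. Any two of the diagrams with positive weight at $x$ are within $r$ of each other, and the same holds at $-x$. Choose $i$ and $j$ with $\psi_i(x)>0$ and $\psi_j(-x)>0$. If $A\subseteq G_{2r}$, then $A^r\subseteq G_r$, and averaging the inequalities of Lemma~\ref{lem:hall} gives
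\[
D_i(A)\leq\mu(A^r)\leq D_j(A^{2r}).
\]
By symmetry and Lemma~\ref{lem:hall}, $w(D_i,D_j)\leq6/n$. The triangle inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:hilbert}
Let $L>0$. No continuous injection from the unit ball of $\ell^2$ into $\Dgm^L$ has a uniformly continuous inverse. Moreover, the compact ellipsoid $\{x\in\ell^2 \mid \sum_i\sqrt i\,x_i^2\leq1\}$ has no bi-Lipschitz embedding into $\Dgm^L$.
\end{corollary}

\begin{proof}
Put $m=n(n+1)$. The closed ball contains a round $m$-sphere of radius $1$, and the ellipsoid contains one of radius $(m+1)^{-1/4}\geq(n+1)^{-1/2}$. By Proposition~\ref{prop:sphere}, a continuous map into $\Dgm^L$ sends some antipodal pair on either sphere to diagrams within $9L/n$ of each other. Let $n\to\infty$.
\end{proof}

\end{document}
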